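# Extended Stochastic Complexity under the α-Loss: A Phase Transition at α = 1/2

Claude

*Autonomous unpublished manuscript*

**SUMMARY** For a smooth loss, Gotoh, Matsushima and Hirasawa expanded the extended stochastic complexity (ESC) of a $k$-parameter class up to $o(1)$. We ask how far their formulas survive for the loss $|y-f(x)|^\alpha$ with $0<\alpha<1$, and what replaces them. They survive exactly when $\alpha>1/2$. For $\alpha<1/2$, the term $\frac{k}{2\lambda}\log n$ becomes $\frac{k}{(1+2\alpha)\lambda}\log n$, with a remainder which is uniformly sub-Gaussian but stays random. At $\alpha=1/2$, the remainder has a nondegenerate limit law. The mean then has an expansion up to $o(1)$ in which the coefficient of $\log n$ depends on the true distribution and can be negative. The true distribution need not belong to the model.

**key words:** *extended stochastic complexity, α-loss, generalized posterior, phase transition*

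## 1. Introduction

K. Yamanishi's extended stochastic complexity (ESC) [19] carries stochastic complexity over from the logarithmic loss to a general loss with a learning rate $\lambda$. M. Gotoh, T. Matsushima and S. Hirasawa [5] showed that, for a smooth loss, ESC almost surely exceeds the minimum cumulative loss by $\frac{k}{2\lambda}\log n$ plus a constant plus $o(1)$. They also gave a formula for its mean. The first loss they list is the $\alpha$-loss, with the restriction $\alpha\ge1$. The definition of ESC does not need this restriction, and smaller exponents are less sensitive to outliers. It is therefore natural to ask what happens below $\alpha=1$.

Later work does not seem to answer this question. J. Rissanen [15] evaluated a related complexity for $1\le\alpha\le2$. Asymptotic normality of generalized posteriors is known for nonsmooth criteria which are locally quadratic [4], [8]. Singular learning theory [17], [18] treats analytic losses, for which the coefficient $k/2$ can only decrease. The classical theory of densities with a cusp [6], [14] assumes that the true density has the same cusp as the model.

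In this paper, we treat the whole range $0<\alpha<1$. The main difficulty is the case $\alpha<1/2$. Under a smooth true density, the posterior turns out to occupy far less volume than the region over which the minimum loss estimator fluctuates. A limit theorem on the scale of that region thus does not determine ESC. We instead show that a small change in the law of the data can create or remove a local dip in the cumulative loss. This gives matching bounds on the volume and the height of the posterior.

## 2. Preliminaries

### 2.1 Extended Stochastic Complexity

Let $z_t=(x_t,y_t)\in\mathcal X\times\mathbb R$, $t=1,\dots,n$, be i.i.d. with law $P$. Let $\{f_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^k$, be a class of real functions, and let $\pi$ be a prior density. We write

$$\ell_\theta(z)=|y-f_\theta(x)|^\alpha,\qquad L_n(\theta)=\sum_{t=1}^n\ell_\theta(z_t),\qquad \bar L(\theta)=E[\ell_\theta(Z)].$$

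Let $\hat\theta$ be a measurable minimizer of $L_n$, and put $D(\theta)=L_n(\theta)-L_n(\hat\theta)$. For $\beta>0$, define

$$\Phi(\beta)=\int e^{-\beta D(\theta)}\pi(\theta)d\theta,\qquad \pi_\beta(\theta|z^n)=\frac{e^{-\beta D(\theta)}\pi(\theta)}{\Phi(\beta)}.\tag{1}$$

We fix $\lambda>0$ and call $\pi_\lambda(\cdot|z^n)$ the posterior. ESC is

$$ESC(z^n)=-\frac1\lambda\log\int e^{-\lambda L_n(\theta)}\pi(\theta)d\theta=L_n(\hat\theta)-\frac1\lambda\log\Phi(\lambda).\tag{2}$$

Since $\Phi(\lambda)=\pi(\hat\theta)/\pi_\lambda(\hat\theta|z^n)$, evaluating the last term amounts to finding the height of the posterior. This is the generalized Bayes rule of [5].

For a smooth loss, let $\theta^*$ minimize $\bar L$, and put $I=\nabla^2\bar L(\theta^*)$ and $J=E[\nabla\ell_{\theta^*}\nabla\ell_{\theta^*}^\top]$. In our notation, the formulas of [5] read

$$ESC(z^n)=L_n(\hat\theta)+\frac k{2\lambda}\log\frac{\lambda n}{2\pi}+\frac1\lambda\log\frac{\sqrt{\det I}}{\pi(\theta^*)}+o(1),\quad a.s.,\tag{3}$$

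$$E[ESC(Z^n)]=n\bar L(\theta^*)-\frac{\operatorname{Tr}JI^{-1}}2+\frac k{2\lambda}\log\frac{\lambda n}{2\pi}+\frac1\lambda\log\frac{\sqrt{\det I}}{\pi(\theta^*)}+o(1).\tag{4}$$

### 2.2 The α-Loss with α < 1

For $\alpha<1$, each observation contributes a cusp to $L_n$, so the smoothness assumptions of [5] fail. The matrix $I$ can still exist, while $J$ is finite only for $\alpha>1/2$ under the conditions below.

The behavior of $\hat\theta$ is known. For a smooth error density and $\alpha<1/2$, its rate is $n^{-1/(3-2\alpha)}$ [2], [9]; see [3] for the analogous result on signals with a cusp. If the true density has a matching cusp, the rate is $n^{-1/(1+2\alpha)}$ [6], [14]. Posterior means for cube-root criteria are studied in [7]. Our proofs do not use these results.

## 3. Main Results: Analysis of ESC for α < 1

We assume $0<\alpha<1$ and the following two conditions throughout.

**Condition 1:**

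1. $\Theta$ is compact and convex with nonempty interior, and $\pi$ is continuous and positive on $\Theta$.
2. $f_\theta(x)$ is twice continuously differentiable in $\theta$, with first and second derivatives bounded uniformly in $(\theta,x)$.
3. For some $c>0$, $E[(f_\theta(X)-f_{\theta'}(X))^2]\ge c|\theta-\theta'|^2$ for all $\theta,\theta'$.

**Condition 2:**

1. $Y$ has a conditional density satisfying $|p(y|x)-p(y'|x)|\le C|y-y'|^\alpha$. In particular, $p$ is bounded.
2. $\bar L$ is finite, and all its minimizers lie in the interior of $\Theta$.
3. For some $c>0$, $p(f_\theta(x)|x)\ge c$ for every $x$ and every minimizer $\theta$.

The next condition is needed only for $\alpha\ge1/2$.

**Condition 3:** The minimizer $\theta^*$ is unique, $\bar L$ is three times continuously differentiable near $\theta^*$, and $I$ is positive definite.

**Example 1:** Let $f_\theta(x)=\theta^\top x$, where $X$ is bounded and $E[XX^\top]$ is positive definite. Let $\Theta$ and $\pi$ be as in Condition 1. Let $Y=f_{\theta^*}(X)+\varepsilon$, with $\theta^*$ interior and $\varepsilon\sim N(0,\sigma^2)$ independent of $X$. The function $a\mapsto E|\varepsilon-a|^\alpha$ is smooth and strictly increasing in $|a|$. Hence Conditions 1–3 hold, with $I=\alpha\sigma^{-2}E|\varepsilon|^\alpha\,E[XX^\top]$. □

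**Example 2:** In Example 1, give $\varepsilon$ a density proportional to $e^{-\lambda|r|^\alpha}$. Conditions 1 and 2 still hold. Here $\lambda\,ESC$ is the ordinary stochastic complexity of a correctly specified model, apart from a deterministic multiple of $n$. □

Below, $c$ and $C$ are positive constants which may change from line to line. They may depend on $\alpha,\lambda,\pi,P$ and the class, but not on $n$, which is taken sufficiently large. We write $\delta_n$ for a bound of the form $C\exp(-c\log^3n)$, and call an event *negligible* if its probability is at most $\delta_n$.

Define the scale $h$ and the remainder $R_n$ by

$$h=n^{-1/\min(2,\,1+2\alpha)},\qquad R_n=-\log\frac{\Phi(\lambda)}{h^k}.$$

Then (2) becomes

$$ESC(z^n)=L_n(\hat\theta)+\frac{k\log n}{\lambda\min(2,\,1+2\alpha)}+\frac{R_n}\lambda.\tag{5}$$

**Lemma 1:**

(a) $|L_n(\theta)-L_n(\theta')|\le Cn|\theta-\theta'|^\alpha$, and $n^{-C}\le\Phi(\beta)\le1$ for $\lambda\le\beta\le\log n$. In particular, $|R_n|\le C\log n$.

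(b) There is a compact set $\Theta_0$ in the interior of $\Theta$ such that $p(y|x)\ge c$ whenever $\theta\in\Theta_0$ and $|y-f_\theta(x)|\le c$. Outside a negligible event, $D\ge cn$ on $\Theta\setminus\Theta_0$.

(Proof) The first bound follows from $||s|^\alpha-|s'|^\alpha|\le|s-s'|^\alpha$. By convexity, the ball of radius $n^{-2/\alpha}$ about $\hat\theta$ meets $\Theta$ in volume at least $cn^{-2k/\alpha}$, and $D\le C/n$ there. This proves (a).

For (b), take a small compact neighborhood of the set of minimizers of $\bar L$. The bound on $p$ follows from Conditions 1 and 2. Outside this neighborhood, $\bar L-\min\bar L\ge c$. Differences of losses are bounded, so Hoeffding's inequality on a fixed fine net, together with (a), gives the last assertion. □

We first give two properties of the posterior. Let $V(K)$ be the volume of $\{\theta:D(\theta)\le K\}$. The first property says that this set is not too large.

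**Theorem 1:** Let $\alpha\le1/2$. For every $K\ge1$ and every integer $1\le m\le\log n$,

$$E[V(K)^m]\le e^{Cm^2}(K^{9k}h^k)^m.\tag{6}$$

(Proof) See Appendix A. □

The second says that the posterior is not too high.

**Theorem 2:** Let $\alpha<1/2$ and $h_\beta=h\beta^{-2/(1+2\alpha)}$. For $\lambda\le\beta\le\log n$ and every integer $1\le m\le\log n$,

$$E\int\pi_\beta(\theta|Z^n)\left\{h_\beta^k\,\pi_\beta(\theta|Z^n)\right\}^md\theta\le e^{Cm^2}.\tag{7}$$

(Proof) See Appendix B. □

These two bounds determine ESC below the threshold.

**Theorem 3:** Let $\alpha<1/2$. Then $P(|R_n|>s)\le Ce^{-cs^2}$ for all $s>0$, uniformly in $n$. In particular,

$$ESC(z^n)=L_n(\hat\theta)+\frac{k}{(1+2\alpha)\lambda}\log n+O(\sqrt{\log n}),\quad a.s.,\tag{8}$$

$$E[ESC(Z^n)]=E[L_n(\hat\theta)]+\frac{k}{(1+2\alpha)\lambda}\log n+O(1).\tag{9}$$

(Proof) Let $1\le m\le\log n$ be an integer. We have $\Phi(\lambda)\le C\sum_{K=1}^\infty e^{-\lambda(K-1)}V(K)$. Theorem 1 and Minkowski's inequality give

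$$E[e^{-mR_n}]\le e^{Cm^2}.\tag{10}$$

This step is also valid for $\alpha=1/2$.

For the other direction, let $H(\beta)$ be the Kullback–Leibler divergence of $\pi_\beta(\cdot|z^n)$ from $\pi$. The derivative of $-\beta^{-1}\log\Phi(\beta)$ is $-H(\beta)/\beta^2$. Integrating and using Lemma 1(a) at $\beta=\log n$, we obtain

$$-\log\Phi(\lambda)\le C+\int_\lambda^{\log n}H(\beta)\,\lambda\beta^{-2}d\beta.$$

Put $U_\beta=H(\beta)+k\log h_\beta$. The measure $\lambda\beta^{-2}d\beta$ on $[\lambda,\infty)$ has mass one and integrates $|\log\beta|$. Hence

$$R_n\le C+\int_\lambda^{\log n}U_\beta\,\lambda\beta^{-2}d\beta.$$

Theorem 2 and Jensen's inequality give $E[e^{mU_\beta}]\le e^{Cm^2}$. Set $U_\beta=0$ for $\beta>\log n$ and apply Jensen's inequality in $\beta$. This gives $E[e^{mR_n}]\le e^{Cm^2}$.

Markov's inequality with $m=\lfloor cs\rfloor$, for small $c$, proves the tail bound when $1/c\le s\le C\log n$. Other values of $s$ are covered by the constant in the bound and by Lemma 1(a). Equation (8) follows from the Borel–Cantelli lemma, and (9) follows by integrating the tail. □

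Above the threshold, the cusps leave no trace. The argument is a standard local quadratic approximation, which we include to locate the threshold.

**Theorem 4:** Let $1/2<\alpha<1$ and assume Condition 3. Then (3) and (4) hold.

(Proof) See Appendix C. □

Next, we consider $\alpha=1/2$. Put

$$\dot f(x)=\nabla f_{\theta^*}(x),\qquad p_0(x)=p(f_{\theta^*}(x)|x),\qquad B=E[p_0\dot f\dot f^\top].$$

The matrix $B$ is positive definite by Conditions 1 and 2. For $T\ge2$, let $G_T$ be the continuous centered stationary Gaussian field on $\mathbb R^k$ with

$$E[G_T(u)G_T(0)]=\frac12E\left[p_0(X)\int_{1/T}^\infty\frac{\cos(\xi\,u^\top\dot f(X))}{\xi^3}d\xi\right].\tag{11}$$

Define

$$N_T(u)=\tfrac12u^\top Iu+G_T(u),\qquad R^{(T)}=-\log\int_{\mathbb R^k}e^{-\lambda(N_T(u)-\min N_T)}du.$$

**Theorem 5:** Let $\alpha=1/2$ and assume Condition 3. As $T\to\infty$, $R^{(T)}$ converges in law to an integrable random variable $R^{(\infty)}$. The sequence $R_n+\log\pi(\theta^*)$ converges in law to $R^{(\infty)}$, its mean converges to $E[R^{(\infty)}]$, and $R_n=O(\sqrt{\log n})$ a.s. Moreover,

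$$E[ESC(Z^n)]=n\bar L(\theta^*)+\left(\frac k{2\lambda}-\frac{\operatorname{Tr}BI^{-1}}8\right)\log n-\frac{\log\pi(\theta^*)}\lambda+c^*+o(1),\tag{12}$$

where the real constant $c^*$ does not depend on the prior.

(Proof) See Appendix D. □

In the remaining two statements, $\alpha\le1/2$, and Condition 3 is assumed if $\alpha=1/2$.

**Corollary 1:** For each $\eta\in(0,1)$, there are $K\ge1$ and $c,C>0$ for which the following holds with probability at least $1-\eta$. The set $\{D\le K\}$ has posterior mass at least $1-\eta$, and both $V(K)$ and $\Phi(\lambda)$ lie between $ch^k$ and $Ch^k$.

(Proof) By Theorems 3 and 5, $R_n$ is tight, which gives the bounds on $\Phi(\lambda)$. By Theorem 1, $h^{-k}E\int_{D>K}e^{-\lambda D}\pi\,d\theta\to0$ as $K\to\infty$, uniformly in $n$. Markov's inequality gives the claim on the mass and, with (6), the upper bound on $V(K)$. The lower bound follows from $(1-\eta)\Phi(\lambda)\le CV(K)$. □

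Finally, we show that the remainder stays random. In particular, $R^{(\infty)}$ is nondegenerate.

**Theorem 6:** For every real $s$, $\liminf_nP(R_n\ge s)>0$. Consequently, there are no constants $c_n$ and bounded function $g$ such that $ESC(Z^n)-L_n(\hat\theta)-c_n-g(\hat\theta)\to0$ in probability.

(Proof) See Appendix E. □

## 4. Discussion

Under Conditions 1–3, Theorems 4 and 6 show that (3) holds if and only if $\alpha>1/2$. The following heuristic explains the threshold. Over a distance $\rho$, the curvature of $\bar L$ contributes $n\rho^2$ to $L_n$. About $n\rho$ cusps are crossed, and they contribute a fluctuation $\rho^\alpha\sqrt{n\rho}$. The scale $h$ is the distance at which the larger of these terms reaches one.

For $\alpha<1/2$, Corollary 1 places almost all posterior mass on a set of volume $O(h^k)=o(n^{-k/2})$. The posterior is thus asymptotically singular with respect to every normal distribution with covariance of order $1/n$. In Example 2, the scale $h$ is the classical cusp rate. Theorem 3 gives the same complexity in Example 1, where the estimator is less accurate by a power of $n$. As $\alpha\to0$, the coefficient $k/(1+2\alpha)$ approaches $k$, the value familiar from realizable classification [10].

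At $\alpha=1/2$, the trace term of (4) moves from the constant into the coefficient of $\log n$. In Example 1, this coefficient is

$$k\left(\frac1{2\lambda}-\frac{2^{1/4}\sqrt\sigma}{8\,\Gamma(3/4)}\right).$$

It is negative when $\lambda\sqrt\sigma$ exceeds $2^{7/4}\Gamma(3/4)\approx4.12$. In that case, adding an irrelevant regressor lowers the expected ESC for all large $n$.

The proof of Theorem 1 owes an idea to G.M. Molchan [11], who used shifts of fractional Brownian motion to relate near-maxima to the location of the maximum. Here we shift an empirical process in both directions and close a recursion, which loses only a constant factor. The completion of the square in Appendix D is known in physics as statistical tilt symmetry [16].

We have not proved that $R_n$ converges in law for $\alpha<1/2$, and we do not claim that the error in (8) is optimal.

## 5. Conclusion

For the $\alpha$-loss with $0<\alpha<1$, ESC exceeds the minimum cumulative loss by $k\log n/\{\lambda\min(2,1+2\alpha)\}$ plus a remainder bounded in mean. The remainder converges to a constant exactly when $\alpha>1/2$. At the threshold, we have obtained its limit law and the expansion of the mean of ESC up to $o(1)$.

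## References

[1] R.J. Adler and J.E. Taylor, Random Fields and Geometry, Springer, 2007.

[2] M.A. Arcones, "Distributional convergence of M-estimators under unusual rates," Statist. Probab. Lett., vol.21, 1994.

[3] O.V. Chernoyarov, S. Dachian, and Yu.A. Kutoyants, "On parameter estimation for cusp-type signals," Ann. Inst. Statist. Math., vol.70, 2018.

[4] V. Chernozhukov and H. Hong, "An MCMC approach to classical estimation," J. Econometrics, vol.115, 2003.

[5] M. Gotoh, T. Matsushima, and S. Hirasawa, "Almost sure and mean convergence of extended stochastic complexity," IEICE Trans. Fundamentals, vol.E82-A, 1999.

[6] I.A. Ibragimov and R.Z. Has'minskii, Statistical Estimation: Asymptotic Theory, Springer, 1981.

[7] S.J. Jun, J. Pinkse, and Y. Wan, "Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: Improved convergence rates and rate-adaptive inference," J. Econometrics, vol.187, 2015.

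[8] B.J.K. Kleijn and A.W. van der Vaart, "The Bernstein–von Mises theorem under misspecification," Electron. J. Statist., vol.6, 2012.

[9] P.Y. Lai and S.M.S. Lee, "An overview of asymptotic properties of $L_p$ regression under general classes of error distributions," J. Amer. Statist. Assoc., vol.100, 2005.

[10] R. Meir and N. Merhav, "On the stochastic complexity of learning realizable and unrealizable rules," Machine Learning, vol.19, 1995.

[11] G.M. Molchan, "Maximum of a fractional Brownian motion: Probabilities of small values," Commun. Math. Phys., vol.205, 1999.

[12] D. Pollard, A User's Guide to Measure Theoretic Probability, Cambridge University Press, 2002.

[13] R.T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," Commun. Math. Phys., vol.16, 1970.

[14] B.L.S. Prakasa Rao, "Estimation of the location of the cusp of a continuous density," Ann. Math. Statist., vol.39, 1968.

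[15] J. Rissanen, "Complexity of simple nonlogarithmic loss functions," IEEE Trans. Inf. Theory, vol.49, 2003.

[16] U. Schulz, J. Villain, E. Brézin, and H. Orland, "Thermal fluctuations in some random field models," J. Statist. Phys., vol.51, 1988.

[17] C. Wang and Y. Yang, "PAC-Bayes bounds for Gibbs posteriors via singular learning theory," arXiv:2604.17219, 2026.

[18] S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.

[19] K. Yamanishi, "A decision-theoretic extension of stochastic complexity and its applications to learning," IEEE Trans. Inf. Theory, vol.44, 1998.

## Appendix A: Proof of Theorem 1

Here $\alpha\le1/2$, so $nh^{1+2\alpha}=1$. Put $b=n^{-\epsilon}$ with a fixed $\epsilon\in(0,1/4]$. If $\alpha<1/2$, take $\epsilon$ so small that $h^{1-2\alpha}\le b^2$.

Fix $\theta\in\Theta_0$ and write $r=y-f_\theta(x)$. All bounds below are uniform in $\theta$. We call a function $\phi(x,y)$ *admissible* if it vanishes for $|r|>b$, satisfies $\sup|\phi|\le n^{-c}$, and satisfies $\int\phi(x,y)p(y|x)dy=0$ for every $x$. Then $(1+\phi)P$ is a probability distribution.

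Put $\tau(\phi)=nE[|\phi||r|^\alpha]$. Since $\ell_{\theta'}(x,y)$ differs from $\ell_{\theta'}(x,f_\theta(x))$ by at most $|r|^\alpha$,

$$|nE[\phi\,\ell_{\theta'}]|\le\tau(\phi)\qquad\text{for all }\theta'\in\Theta.\tag{A·1}$$

**Lemma 2:** Let $\phi$ be admissible. A sample from $P$ can be coupled with a sample from $(1+\phi)P$, with cumulative loss $L_n'$, so that outside a negligible event

$$\sup_{\theta'}\left|L_n'(\theta')-L_n(\theta')-nE[\phi\,\ell_{\theta'}]\right|\le b^{\alpha/4}(1+\tau(\phi)),\tag{A·2}$$

$$\sum_t\phi(z_t)^2\le2nE[\phi^2]+1.\tag{A·3}$$

(Proof) Use the same inputs in both samples. Given $x$, the measures $\phi_+p\,dy$ and $\phi_-p\,dy$ have the same mass. With probability equal to this mass, draw $Y'$ and $Y$ from their respective normalizations. Otherwise draw $Y=Y'$ from the normalization of $\min(1,1+\phi)p\,dy$. Do this independently for each $t$.

The difference $d=\ell_{\theta'}(X,Y')-\ell_{\theta'}(X,Y)$ has mean $E[\phi\ell_{\theta'}]$. It satisfies $|d|\le2b^\alpha$ and $nE|d|\le\tau(\phi)$, so $nE[d^2]\le2b^\alpha\tau(\phi)$. By Bernstein's inequality, the deviation at a fixed $\theta'$ exceeds half the right side of (A·2) with probability at most $2\exp(-cb^{-\alpha/2})$. A net of mesh $n^{-2/\alpha}$ has at most $n^C$ points, and Lemma 1(a) extends the bound from this net to $\Theta$.

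Equation (A·3) follows from Bernstein's inequality, because $\phi^2\le n^{-2c}$. □

We now construct a perturbation which creates a dip at $\theta$. Let $w(r)=2q(r)-q(r-1)-q(r+1)$, where $q(r)=(1-|r|)_+$. The function $w$ is even, is supported on $[-2,2]$, and has integral zero. Its Fourier transform is $\hat w(\xi)=(2-2\cos\xi)^2/\xi^2\ge0$.

The representation $|r|^\alpha=c_\alpha\int(1-\cos r\xi)|\xi|^{-1-\alpha}d\xi$, with $c_\alpha>0$, gives

$$\Psi(s):=\int w(r)(|r-s|^\alpha-|r|^\alpha)dr=c_\alpha\int(1-\cos s\xi)\frac{\hat w(\xi)}{|\xi|^{1+\alpha}}d\xi.$$

The weight in the last integral is integrable. Thus $\Psi$ is bounded, continuous, positive for $s\ne0$, and has a positive limit at infinity. For $\rho>0$, put

$$\psi(\theta')=E\left[\Psi\left(\frac{f_{\theta'}(X)-f_\theta(X)}\rho\right)\right].$$

Condition 1 implies $P(|f_{\theta'}-f_\theta|\ge c|\theta'-\theta|)\ge c$. After multiplying $w$ by a constant, we therefore have constants $C_0,C_1$, independent of $\theta$ and $\rho$, such that

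$$\psi(\theta)=0,\qquad0\le\psi\le C_1-2,\qquad\psi(\theta')\ge4\ \text{ if }|\theta'-\theta|\ge C_0\rho.\tag{A·4}$$

**Lemma 3:** Fix $M\ge1$. Let $K\ge1$ and $0<\rho\le b/2$ satisfy $K^2\le Mn\rho^{1+2\alpha}$. Let $F$ be a measurable functional on the continuous functions on $\Theta$, with values in $[0,\bar F]$, which is unchanged when a constant is added to its argument. Suppose that random variables $F_\pm$ satisfy

$$F(L_n\pm K\psi+e)\le F_\pm\quad\text{for every continuous }e\text{ with }\sup|e|\le K/4.$$

Then, with constants depending also on $M$,

$$E[F(L_n)]\le C\sqrt{(E[F_+]+\bar F\delta_n)(E[F_-]+\bar F\delta_n)}.\tag{A·5}$$

(Proof) On $|r|\le2\rho$, put

$$\phi(x,y)=\frac{K\,w(r/\rho)}{n\rho^{1+\alpha}p(y|x)},$$

and put $\phi=0$ elsewhere. The hypothesis implies $\rho\ge ch$. By Lemma 1(b), $\sup|\phi|\le C(n\rho)^{-1/2}\le n^{-c}$, so $\pm\phi$ are admissible. Also $nE[\phi^2]\le C$ and $\tau(\phi)\le CK$. Finally, $nE[\phi\ell_{\theta'}]$ equals $K\psi(\theta')$ plus a constant.

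Let $\Lambda_\pm=\prod_t(1\pm\phi(z_t))$ be the two likelihood ratios. By (A·3), $\Lambda_+\Lambda_-\ge\exp(-2\sum_t\phi(z_t)^2)\ge c$ outside a negligible event. The Cauchy–Schwarz inequality gives

$$E[F(L_n)]\le C\sqrt{E[F(L_n)\Lambda_+]\,E[F(L_n)\Lambda_-]}+\bar F\delta_n.$$

The right side of (A·2) is at most $K/4$. Hence $E[F(L_n)\Lambda_\pm]\le E[F_\pm]+\bar F\delta_n$, which proves (A·5). □

We now prove the theorem. Put $v_m(K)=E[V(K)^m]$ and $v_0=1$. First let $1\le K\le n^{1/8}/2$. Take $M=1$ and $\rho=hK^{2/(1+2\alpha)}$, so that $\rho\le hK^2\le b/2$. We apply Lemma 3 to

$$F=1\{D(\theta)\le K\}\,V(K)^{m-1},$$

where $D$ and $V$ are computed from the argument of $F$.

Write $L'=L_n\pm K\psi+e$, and let $D'$ and $V'$ be the corresponding quantities. The oscillation of $L'-L_n$ is at most $(C_1-1)K$. Hence $\{D'\le K\}\subset\{D\le C_1K\}$, and $V'(K)\le V(C_1K)$.

For the minus sign, suppose that $D'(\theta)\le K$ and $|\theta'-\theta|\ge C_0\rho$. Then (A·4) gives

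$$L_n(\theta')-L_n(\theta)\ge-K+4K-K/2>0,$$

so $\theta'\ne\hat\theta$. We may therefore take

$$F_+=1\{D(\theta)\le C_1K\}V(C_1K)^{m-1},\qquad F_-=1\{|\hat\theta-\theta|\le C_0\rho\}V(C_1K)^{m-1}.$$

The integral of $E[F(L_n)]$ over $\theta\in\Theta$ is $v_m(K)$. By Lemma 1(b), the part outside $\Theta_0$ is at most $C^m\delta_n$. For $m\le\log n$, we have $C^m\delta_n\le h^{km}$. Integrating (A·5) over $\Theta_0$ and using the Cauchy–Schwarz inequality, we obtain

$$v_m(K)\le C\sqrt{\left(v_m(C_1K)+h^{km}\right)\left(\rho^kv_{m-1}(C_1K)+h^{km}\right)}.\tag{A·6}$$

For $K>n^{1/8}/2$, we have $V(K)\le\operatorname{vol}\Theta\le K^{9k}h^k$, because $h\ge1/n$.

Define the finite numbers

$$a_m=\max\left\{1,\ \sup_{K\ge1}\frac{v_m(K)}{(K^{9k}h^k)^m}\right\}.$$

The two cases give $a_m\le C^m\sqrt{a_ma_{m-1}}$, that is, $a_m\le C^{2m}a_{m-1}$. Since $a_0=1$, (6) follows. □

## Appendix B: Proof of Theorem 2

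We keep the notation of Appendix A. Put $\rho=h_\beta$, so that $n\rho^{1+2\alpha}=\beta^{-2}$. Since $\rho\le Ch$, the choice of $b$ gives $\rho^2b^{-2}\le C\rho^{1+2\alpha}$.

Fix $\theta\in\Theta_0$ and write $g=\pi_\beta(\theta|z^n)$. Let $\chi(z)$ be the average of $\ell_{\theta+\rho v}(z)-\ell_\theta(z)$ over the unit ball $|v|\le1$. Restrict the normalizing integral in (1) to the ball of radius $\rho$ about $\theta$. Jensen's inequality gives

$$\rho^kg\le C\exp\Big(\beta\sum_t\chi(z_t)\Big).\tag{B·1}$$

The displacement $a=f_{\theta+\rho v}(x)-f_\theta(x)$ is $O(\rho)$, and its average over $v$ is $O(\rho^2)$. By the Hölder bound for $|r|\le C\rho$ and Taylor's formula elsewhere,

$$|\chi|\le C\rho^\alpha(1+|r|/\rho)^{\alpha-2}\quad(|r|\le b),\qquad|\chi|\le C\rho^2b^{-2}\quad(|r|>b).$$

Direct integration gives $\int_{-b}^b(|r-a|^\alpha-|r|^\alpha)dr=O(a^2b^{\alpha-1})$. Therefore, for every $x$,

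$$\left|\int_{-b}^b\chi\,dr\right|+\int_{-b}^b\chi^2dr+\int_{-b}^b|\chi||r|^\alpha dr\le C\rho^{1+2\alpha}.\tag{B·2}$$

The bound on the last integral uses $\alpha<1/2$.

Let $\bar\chi(x)$ be the conditional mean of $\chi$ given $x$ and $|r|\le b$. The strip $|r|\le b$ has conditional probability between $cb$ and $Cb$. Hence (B·2) and the Hölder continuity of $p$ give $|\bar\chi|\le C\rho^{1+2\alpha}/b$. Put

$$\phi=m\beta(\chi-\bar\chi)1\{|r|\le b\}.$$

Since $\sup|\phi|\le Cm\beta\rho^\alpha\le n^{-c}$, this function is admissible. By (B·2),

$$nE[\phi^2]\le Cm^2,\qquad\tau(\phi)\le Cm/\beta.$$

Outside a negligible event, at most $Cnb$ observations lie in the strip. Then

$$m\beta\sum_t\chi(z_t)\le\sum_t\phi(z_t)+Cm\beta n\rho^{1+2\alpha}\le\sum_t\phi(z_t)+Cm.$$

Let $\Lambda=\prod_t(1+\phi(z_t))$. From $e^\phi\le(1+\phi)e^{\phi^2}$, (A·3) and (B·1), we obtain $(\rho^kg)^m\le e^{Cm^2}\Lambda$ outside a negligible event. For every sample, $g\le n^C$ by Lemma 1(a). Thus

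$$E[g(\rho^kg)^m]\le e^{Cm^2}E[g\Lambda]+n^{Cm}\delta_n.$$

In the coupling of Lemma 2, (A·1) and (A·2) give $\beta\sup|L_n'-L_n|\le Cm$ outside a negligible event. The two values of $g$ then differ by a factor of at most $e^{2Cm}$. Hence $E[g\Lambda]\le e^{Cm}E[g]+n^C\delta_n$, and

$$E[g(\rho^kg)^m]\le e^{Cm^2}(E[g]+1).$$

For $\theta\notin\Theta_0$, the left side is at most one by Lemma 1. Since $\int E[g]d\theta=1$, integration over $\Theta$ gives (7). □

## Appendix C: Proof of Theorem 4

We begin with a localization which is valid for all $\alpha\ge1/2$. Here $h=n^{-1/2}$. Put

$$A=\log^3n,\qquad M_n(u)=L_n(\theta^*+hu)-L_n(\theta^*),\qquad M_n^\circ=M_n-E[M_n].$$

If $|\theta-\theta'|=\rho$, then $|\ell_\theta-\ell_{\theta'}|\le C\min(\rho^\alpha,\rho|y-f_\theta(x)|^{\alpha-1})$. Since $p$ is bounded, $E[(\ell_\theta-\ell_{\theta'})^2]\le C\rho^2\log(C/\rho)$. Apply Bernstein's inequality to all pairs from a net of mesh $n^{-C}$, and use Lemma 1(a). Outside a negligible event, for all $u,v$ in the domain,

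$$|M_n^\circ(u)-M_n^\circ(v)|\le C\left\{|u-v|\log^2n+(h|u-v|)^\alpha\log^3n+n^{-1}\right\}.\tag{C·1}$$

By Condition 3, $E[M_n(u)]\ge c|u|^2$ everywhere, and

$$E[M_n(u)]=\tfrac12u^\top Iu+O(hA^3)\qquad(|u|\le2A).\tag{C·2}$$

On the event (C·1), we therefore have $M_n(u)\ge c|u|^2$ for $|u|\ge A$, and $|M_n(u)|\le CA^2$ for $|u|\le A$. The minimum is attained in $|u|\le A$. The region $|u|>A$ contributes at most $Ce^{-cA^2}$ to $\Phi(\lambda)$, which is at least $n^{-C}$. Hence, uniformly on this event,

$$R_n=-\log\int_{|u|\le A}e^{-\lambda(M_n(u)-\min M_n)}du-\log\pi(\theta^*)+o(1).\tag{C·3}$$

The quantities in (C·3), and $M_n$ itself, are always bounded by $n^C$. Negligible events thus change their means by $o(1)$.

Now let $\alpha>1/2$. Write $r=y-f_{\theta^*}(x)$, and put

$$s_n=-\alpha\operatorname{sgn}(r)|r|^{\alpha-1}\dot f(x)1\{|r|>h\},\qquad\Delta_u=\ell_{\theta^*+hu}-\ell_{\theta^*}-hu^\top s_n.$$

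Let $|u|\le A$. For $|r|\le ChA$, we have $|\Delta_u|\le CAh^\alpha$. For larger $|r|$, Taylor's formula gives $|\Delta_u|\le Ch^2A^2(|r|^{\alpha-2}+|r|^{\alpha-1})$. Consequently,

$$\sup|\Delta_u|\le CAh^\alpha,\qquad nE[\Delta_u^2]\le CA^4h^{2\alpha-1}.$$

Both bounds are $O(n^{-c})$. Put $S_n=h\sum_t(s_n(z_t)-E[s_n])$. Bernstein's inequality on a net, with (C·2), shows that outside a negligible event

$$\sup_{|u|\le A}\left|M_n(u)-\tfrac12u^\top Iu-u^\top S_n\right|\le n^{-c},\qquad|S_n|\le C\log^{3/2}n.$$

On this event, $\min M_n=-\frac12S_n^\top I^{-1}S_n+o(1)$, and the integral in (C·3) tends uniformly to $(2\pi/\lambda)^{k/2}(\det I)^{-1/2}$. The Borel–Cantelli lemma gives (3). Since $2\alpha-2>-1$, $J$ is finite and $E[S_nS_n^\top]\to J$. Also $|S_n|\le n^C$ always, so taking means gives (4). □

## Appendix D: Proof of Theorem 5

For a function $N$ on $\mathbb R^k$, write

$$\mu(N)=\min N,\qquad\mathcal F(N)=-\frac1\lambda\log\int e^{-\lambda N(u)}du.$$

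Thus $R^{(T)}=\lambda(\mathcal F-\mu)(N_T)$. A subscript $a$ restricts the minimum or the integral to $|u|\le a$. Both $\mu_a$ and $\mathcal F_a$ are 1-Lipschitz in the supremum norm on that ball.

**Lemma 4:** Let $N(u)=\frac12u^\top Iu+G(u)$, where $G$ is a continuous centered Gaussian field with $\operatorname{Var}(G(u)-G(v))\le\kappa(|u-v|+|u-v|^2)$ and $\kappa\ge1$. Then, for $a\ge1$,

$$E|\mu(N)-\mu_a(N)|+E|\mathcal F(N)-\mathcal F_a(N)|\le C\kappa^2e^{-ca/\kappa}.$$

(Proof) Let $W=\sup_u|G(u)-G(0)|/(1+|u|^{3/2})$. By Dudley's entropy bound [1], the expected supremum of $|G-G(0)|$ on $|u|\le2^j$ is at most $C2^j\sqrt\kappa$. Gaussian concentration and a sum over $j\ge0$ give $P(W>s)\le Ce^{-cs^2/\kappa}$.

We have $N(u)-N(0)\ge c|u|^2-C(1+W^4)$ everywhere, and $N(u)-N(0)\le C(1+W)$ for $|u|\le1$. All four functionals are therefore within $C(1+W^4)$ of $N(0)$.

If $W\le c\sqrt a$, then $N(u)-N(0)\ge c|u|^2$ for $|u|\ge a$. In this case $\mu=\mu_a$ and $|\mathcal F-\mathcal F_a|\le Ce^{-ca^2}$. On the complementary event, use the Cauchy–Schwarz inequality. □

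The field $G_T$ satisfies the hypothesis with $\kappa=C\log T$, as is seen by splitting the integral in (11) at $\xi=1$.

*Step 1: The Gaussian limit.* Let $S\sim N(0,\Sigma)$ be independent of $G_T$, and put $u_0=-I^{-1}S$. Then

$$N_T(u)+u^\top S=\tfrac12(u-u_0)^\top I(u-u_0)+G_T(u)-\tfrac12S^\top I^{-1}S.\tag{D·1}$$

Given $S$, the field $G_T(u_0+\cdot)$ has the law of $G_T$. Adding $u^\top S$ therefore leaves the law of $\mathcal F-\mu$ unchanged, and lowers $E[\mu]$ by exactly $\frac12\operatorname{Tr}\Sigma I^{-1}$.

For $T\le T'\le2T$, realize $G_{T'}$ as $G_T+Q$. Here $Q$ is independent of $G_T$ and has covariance (11) with the integral taken over $[1/T',1/T]$. The field $Q$ is smooth, and $\nabla Q(0)$ has covariance $\frac12B\log(T'/T)$.

The field $Q(T\,\cdot)/T$ has bounded variance and bounded spectral support, uniformly in $T$. Hence $E\sup_{|u|\le T}\|\nabla^2Q(u)\|\le C/T$. On $|u|\le T^{1/4}$, the expected supremum distance between $N_{T'}(u)$ and $N_T(u)+Q(0)+u^\top\nabla Q(0)$ is thus at most $CT^{-1/2}$.

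Apply Lemma 4 to these two functions with $a=T^{1/4}$, and use (D·1). The laws of $R^{(T')}$ and $R^{(T)}$ are then within $CT^{-1/2}$ in the Wasserstein distance of order one. Since $E[Q(0)]=0$, we also have

$$\left|E[\mu(N_{T'})]-E[\mu(N_T)]+\tfrac14\operatorname{Tr}(BI^{-1})\log(T'/T)\right|\le CT^{-1/2}.$$

These errors are summable over dyadic $T$. Therefore the law of $R^{(T)}$ converges in the Wasserstein distance, and

$$E[\mu(N_T)]=-\tfrac14\operatorname{Tr}(BI^{-1})\log T+\text{const}+o(1).\tag{D·2}$$

*Step 2: The covariance of $M_n$.* Fix $x$ and $|u|,|v|\le A$. Put $a=f_{\theta^*+hu}(x)-f_{\theta^*}(x)$, define $a'$ similarly from $v$, and put $d=a-a'$. With $r=y-f_{\theta^*}(x)$, the difference of the two losses is $e(r)=|r-a|^{1/2}-|r-a'|^{1/2}$. Let $b=n^{-1/4}$.

For $|r|>b$, we have $e(r)^2=d^2(1+O(hA/b))/(4|r|)$. By the Hölder continuity of $p$,

$$\int_{|r|>b}\frac{p(y|x)}{4|r|}dr=\frac{p_0(x)}2\log\frac1b+c_1(x)+O(b^{1/2}),$$

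where $c_1$ is bounded.

For $|r|\le b$ and $d\ne0$, substitute $r=a'+sd$. Since $(|s-1|^{1/2}-|s|^{1/2})^2=1/(4|s|)+O(s^{-2})$ at infinity,

$$\int_{|r|\le b}e(r)^2dr=d^2\left\{\frac12\log\frac b{|d|}+\text{const}+O(hA/b)\right\}.$$

On this range, $p(y|x)=p_0(x)+O(b^{1/2})$.

Add the two parts. Put $\omega=(u-v)^\top\dot f(X)$, so that $d=h\omega+O(h^2A^2)$. The squared mean contributes only $O(A^4/n)$ to the variance. For a bounded function $c_2$, we obtain

$$\operatorname{Var}(M_n(u)-M_n(v))=E\left[\omega^2\left\{\frac{p_0}2\log\frac{\sqrt n}{|\omega|}+c_2(X)\right\}\right]+O(n^{-c}).$$

On the other hand, (11) gives, for a numerical constant $c_3$,

$$\operatorname{Var}(G_T(u)-G_T(v))=E\left[p_0\,\omega^2\left\{\frac12\log\frac T{|\omega|}+c_3\right\}\right]+O(A^4/T^2).$$

Take $T=n^{1/4}$ and

$$\Sigma_n=\tfrac18B\log n+E[(c_2-c_3p_0)\dot f\dot f^\top],$$

which is positive definite for large $n$. Let $S\sim N(0,\Sigma_n)$ be independent of $G_T$, and put

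$$\tilde M_n(u)=N_T(u)-G_T(0)+u^\top S.$$

Both $M_n$ and $\tilde M_n$ vanish at zero. By (C·2) and the two variance formulas, their means and covariances on $|u|\le A$ agree up to $O(n^{-c_4})$ for some fixed $c_4>0$.

*Step 3: Coupling.* We use Yurinskii's theorem [12, Chap. 10]. Let $\xi_t$ be independent centered vectors in $\mathbb R^q$, let $\eta>0$, and put $\gamma=q\eta^{-3}\sum_tE|\xi_t|^3$. Then $\sum_t\xi_t$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\eta$ with probability at most $C\gamma(1+|\log\gamma|/q)$, where $C$ is universal.

Apply this to $M_n^\circ$ on a net of $|u|\le A$ with mesh $\eta=n^{-\epsilon'}$ and $q\le n^{2k\epsilon'}$ points. We have $|\xi_t|\le C\sqrt{qhA}$ and $\sum_tE|\xi_t|^2\le CqA^2\log n$. Hence $\gamma\le n^{-c}$ if $\epsilon'>0$ is small enough.

Two centered Gaussian vectors with covariances $\Sigma,\Sigma'$ can be coupled with mean squared distance $\operatorname{Tr}(\Sigma^{1/2}-\Sigma'^{1/2})^2$. By the Powers–Størmer inequality [13], this is at most the trace norm of $\Sigma-\Sigma'$. For the covariances of $M_n$ and $\tilde M_n$ on the net, that norm is at most $Cq^2n^{-c_4}\le n^{-c}$, again for small $\epsilon'$.

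Between net points, use (C·1) for $M_n^\circ$ and Dudley's bound for the Gaussian field. Combining the couplings, we obtain $\sup_{|u|\le A}|M_n-\tilde M_n|\le n^{-c}$ with probability at least $1-n^{-c}$. The suprema of $|M_n|$ and $|\tilde M_n|$ on this ball have second moments bounded by a power of $\log n$. Hence

$$E\sup_{|u|\le A}|M_n(u)-\tilde M_n(u)|\to0.\tag{D·3}$$

*Step 4: Conclusion.* Apply Lemma 4 to $\tilde M_n$ with $\kappa=C\log n$ and $a=A$. By (C·3), (D·3) and (D·1), the Wasserstein distance between the laws of $R_n+\log\pi(\theta^*)$ and $R^{(T)}$ tends to zero. This proves convergence in law and convergence of the means. Similarly, by (D·2),

$$\begin{aligned}E[L_n(\hat\theta)]-n\bar L(\theta^*)&=E[\mu(N_T)]-\tfrac12\operatorname{Tr}\Sigma_nI^{-1}+o(1)\\&=-\tfrac18\operatorname{Tr}(BI^{-1})\log n+\text{const}+o(1).\end{aligned}$$

Together with (5), this proves (12).

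Finally, on the event (C·1), $M_n\le\min M_n+1$ within distance $A^{-2}$ of its minimizer. Hence $R_n\le C\log\log n$ on that event. This bound, (10) and the Borel–Cantelli lemma give $R_n=O(\sqrt{\log n})$ a.s. □

## Appendix E: Proof of Theorem 6

By Corollary 1, there are $K_0\ge1$ and $C_2$ such that $V(K_0)\ge ch^k$ and $\Phi(\lambda)\le C_2h^k$ with probability at least $1/2$. For $\theta\in\Theta_0$, consider the functional

$$F=1\{D(\theta)\le K_0,\ \Phi(\lambda)\le C_2h^k\}.$$

By Lemma 1(b), $\int_{\Theta_0}E[F(L_n)]d\theta\ge ch^k$.

Fix $K\ge K_0$, and apply Lemma 3 with $\rho=h/K$ and $M=K^4$. As in Appendix A, we may take $F_+=1\{D(\theta)\le C_1K\}$.

Suppose that $L'=L_n-K\psi+e$ satisfies $F(L')=1$. Then $\min L_n\le L_n(\theta)\le\min L'+5K/4$. By (A·4),

$$D(\theta')\ge D'(\theta')+2K\qquad\text{whenever }|\theta'-\theta|\ge C_0\rho.$$

Therefore $|\hat\theta-\theta|\le C_0\rho$, and the original sample satisfies

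$$\Phi(\lambda)\le(CK^{-k}+C_2e^{-2\lambda K})h^k.$$

Choose $K$ so large that the right side is at most $e^{-s}h^k$. We may then take $F_-=1\{|\hat\theta-\theta|\le C_0\rho,\ R_n\ge s\}$.

Integrate (A·5) over $\Theta_0$, and use the Cauchy–Schwarz inequality and Theorem 1. With constants depending on $K$,

$$ch^k\le C\sqrt{h^k\left(h^kP(R_n\ge s)+\delta_n\right)}.$$

Since $\delta_n=o(h^k)$, this proves $\liminf_nP(R_n\ge s)>0$.

If the convergence in the second assertion held, then $R_n-c_n'-\lambda g(\hat\theta)\to0$ in probability for some constants $c_n'$. Since $R_n$ is tight and $g$ is bounded, the $c_n'$ would be bounded. Then $P(R_n\ge s)\to0$ for large $s$, which contradicts the first assertion. □
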